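\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp thresholds for inference in the $p_0$ model under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the parameters of the $p_0$ model may grow when a directed graph on $n$ nodes is released by edge flipping with a bounded privacy parameter $\epsilon_n$. Let $M$ bound the parameters in absolute value. Sun, Yan and Jiang proved that the moment estimator is uniformly consistent if $e^{12M}=o(\epsilon_n\sqrt{n/\log n})$ and asymptotically normal if $e^{18M}=o(\epsilon_n\sqrt n/\log n)$. We show that it is uniformly consistent, at the minimax rate, if $e^{2M}=o(\epsilon_n\sqrt{n/\log n})$. In this range, its central limit theorem holds for all coordinates and all parameter values if and only if $e^{4M}=o(\epsilon_n\sqrt n)$. We then construct a spectral estimator that is asymptotically normal and efficient whenever $e^{2M}=o(\epsilon_n\sqrt n)$. Without this last condition, no mechanism satisfying weak edge local differential privacy allows even one in-parameter to be estimated consistently over the parameter space.

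\medskip\noindent\textbf{Key words}: Asymptotic efficiency, Edge flipping, Local DP, Minimax rate, $p_0$ model.
\end{abstract}

\section{Introduction}\label{sec-intro}

The edges of a social network record who writes to, lends to or has contact with whom, and such records can rarely be published as they are. Differential privacy (DP) limits what a release reveals about one record [\cite{Dwork}], and \emph{local} DP (LDP) does so without a trusted curator [\cite{Duchi}]. The simplest locally private release of a graph is edge flipping, which reverses each entry of the adjacency matrix with a known probability [\cite{Karwa17}]. Flipping adds the same amount of noise to rare and to common edges. It therefore matters how close to zero or one the edge probabilities can be before inference breaks down.

Private inference on degree parameters has been studied by several authors. \cite{Karwa16} and \cite{Yan21} treated degree sequences with Laplace noise. For the flipped undirected $\beta$-model, \cite{Chang} proposed a ratio estimator which, for bounded parameters, is consistent when $\epsilon_n\gg n^{-1/3}\log^{1/6}n$. \cite{Mandal} studied minimax $\ell_2$ rates for private graph and hypergraph $\beta$-models, with constants that depend on the bound $M$ on the parameters. In the related nonprivate Bradley--Terry model, \cite{Chen} and \cite{YangMa} gave entrywise bounds with explicit dependence on the range of the parameters. The work closest to ours is \cite{Sun}. They analyzed the moment estimator in the flipped $p_0$ model by the Newton method of \cite{Yan16}, under conditions involving $e^{12M}$ for consistency and $e^{18M}$ for normality, and asked whether these conditions can be relaxed.

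This paper finds the optimal conditions. We make three contributions.
(1) We lower the exponent in the consistency condition from $12$ to $2$, and the exponent in the convergence rate from $6$ to $2$. A matching lower bound holds for all weak edge-LDP mechanisms, including sequentially interactive ones.
(2) We lower the exponent for normality of the moment estimator from $18$ to $4$, and show that a bias invalidates the central limit theorem beyond this point.
(3) We give a new estimator, computed from the same flipped graph, that is asymptotically normal with exponent $2$ and no logarithmic factor. Its variance attains the information bound.

The new estimator builds on several earlier ideas. Ratios of right and left eigenvectors were used for ranking by \cite{Rama}. Reversibility of the logistic model underlies the estimators of \cite{Negahban} and \cite{Chang}, and \cite{Fan} reweighted a spectral method by a pilot estimate to gain efficiency. Complex-valued noise was used by \cite{Stefanski} to remove the bias caused by Gaussian measurement error. We give an exact analogue for edge flipping, using the fact that every private channel on one bit can be simulated from randomized response [\cite{Kairouz}].

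Section \ref{sec-pre} fixes the setting, and Section \ref{sec-post} describes two ways to post-process the flipped graph. Section \ref{sec-theory} states the properties of the two estimators. Section \ref{sec-comp} compares them with lower bounds and with the earlier results, and Section \ref{sec-disc} discusses what remains open. The theorems are proved in the Supplementary Material, which follows the main text.

\section{Preliminaries}\label{sec-pre}

\subsection{Local differential privacy in network data}

Let $A=(a_{i,j})$ be the adjacency matrix of a directed graph without loops on the nodes $1,\dots,n$. We call $(a_{i,j},a_{j,i})$ a dyad.

\begin{definition}[$\epsilon$-weak edge LDP]\label{def-ldp}
A mechanism satisfies $\epsilon$-weak edge LDP if it passes each dyad once through a random channel, and changing one bit of the dyad changes the probability of any output event by a factor of at most $e^\epsilon$. The dyads are processed in a fixed order, and each channel may depend on the earlier outputs.
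\end{definition}

This class contains the weak edge-LDP mechanisms of \cite{Sun}, applied independently to the dyads. The \emph{edge-flipping mechanism} releases $A'=(a'_{i,j})$, where, independently for all $i\ne j$, $a'_{i,j}=a_{i,j}$ with probability $p=1/(1+e^{-\epsilon_n})$ and $a'_{i,j}=1-a_{i,j}$ otherwise. As in \cite{Sun}, we assume that $0<\epsilon_n\le\epsilon_0$ for a constant $\epsilon_0$.

\subsection{$p_0$ model}

Let $\mu(t)=e^t/(1+e^t)$. In the $p_0$ model, the $a_{i,j}$ with $i\neq j$ are independent and $\P(a_{i,j}=1)=\mu(\alpha_i+\beta_j)$, where $\beta_n=0$. Write $\bt=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$. The true value $\bt^*$ belongs to
\[
\Theta_n=\{\bt:\|\bt\|_\infty\le M\},\qquad M=M_n\ge1 .
\]
Limits are taken along arbitrary sequences $\bt^*\in\Theta_n$, so all results are uniform over $\Theta_n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $M$, $\epsilon_n$ or $\bt^*$.

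We split node $i$ into two \emph{vertices}, the sender $i$ and the receiver $n+i$. The sender $i$ and the receiver $n+j$ are adjacent, written $i\sim n+j$, when $i\ne j$. Put $x_i=\alpha_i^*$ and $x_{n+j}=-\beta_j^*$. Then $\theta_u^*=\iota_u(x_u-x_{2n})$, where $\iota_u=1$ for senders and $\iota_u=-1$ for receivers. For a vector $h$ indexed by vertices, write $h_{uv}=h_u-h_v$. For $u\sim v$, in either order, let
\[
\mu_{uv}=\mu(x_{uv})=1-\mu_{vu},\qquad w_{uv}=\mu_{uv}\mu_{vu}\ge w_*:=\mu'(2M)\ge e^{-2M}/4 .
\]
In sums of such edge quantities, $\sum_v$ runs over the neighbors of $u$, and $\sum_{u\sim v}$ counts each adjacent pair once.

\section{Post-processing the flipped network}\label{sec-post}

The usual debiased entries are $y_{i,n+j}=(a'_{i,j}-1+p)/(2p-1)$. We set $y_{n+j,i}=1-y_{i,n+j}$ and $\xi_{uv}=y_{uv}-\mu_{uv}=-\xi_{vu}$. Then $\E(y_{i,n+j}\mid A)=a_{i,j}$, and
\[
\E\xi_{uv}=0,\quad \Var(\xi_{uv})=w_{uv}+\tau^2,\quad |\xi_{uv}|+|y_{uv}|\le C\tau,\qquad \tau^2=\frac{p(1-p)}{(2p-1)^2}\asymp\epsilon_n^{-2}.
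\]
In particular, $\tau\ge c$. The difficulty of the problem is measured by
\[
\delta=\tau e^{2M}/\sqrt n\asymp e^{2M}/(\epsilon_n\sqrt n).
\]

The entries $y_{uv}$ remove the privacy bias from multilinear statistics. A further randomization removes it from all polynomials. Let $\varrho=\tanh(\epsilon_n/4)$ and consider the Poisson kernels
\[
f_b(\varphi)=\frac{1-\varrho^2}{2\pi\,|e^{\mathrm i\varphi}-(2b-1)\varrho|^2},\qquad b\in\{0,1\},\quad \varphi\in[0,2\pi).
\]
Independently for each sender $u$ and each $v\sim u$, draw $\varphi_{uv}$ from $y_{uv}f_1+(1-y_{uv})f_0$, and set
\begin{equation}\label{eq-Z}
Z_{uv}=\frac12+\frac{e^{\mathrm i\varphi_{uv}}}{2\varrho},\qquad Z_{vu}=1-Z_{uv}.
\end{equation}
This uses only $A'$ and has no privacy cost.

\begin{lemma}\label{lem-circle}
The function $y_{uv}f_1+(1-y_{uv})f_0$ is a probability density. Given $A$, the angles $\varphi_{i,n+j}$ are independent with densities $f_{a_{i,j}}$, and every complex polynomial $\psi$ satisfies
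\[
\E\big[\psi\big((Z_{i,n+j})_{i\ne j}\big)\mid A\big]=\psi\big((a_{i,j})_{i\ne j}\big).
\]
\end{lemma}

\begin{proof}
Since $(1+\varrho)/(1-\varrho)=e^{\epsilon_n/2}$, each $2\pi f_b$ lies between $e^{-\epsilon_n/2}$ and $e^{\epsilon_n/2}$. The function in question equals $(e^{\epsilon_n}f_b-f_{1-b})/(e^{\epsilon_n}-1)$, where $b$ is the released bit. It is thus nonnegative and integrates to one. Its mean given $A$ is $f_{a_{i,j}}$. The Poisson integral formula gives $\E(Z_{i,n+j}^{\,d}\mid A)=a_{i,j}^d$ for every integer $d\ge1$, and independence completes the proof.
\end{proof}

\section{Theoretical properties of the estimators}\label{sec-theory}

For each vertex $u$, define
\[
D_u=\sum_vw_{uv},\qquad s_u^2=\frac{1}{D_u^2}\sum_v(w_{uv}+\tau^2),\qquad I_u=\sum_v\frac{w_{uv}^2}{w_{uv}+\tau^2},
\]
and let $D_*=\min_uD_u$. Then
\begin{equation}\label{eq-size}
s_u\asymp\tau\sqrt n/D_u,\qquad c\tau/\sqrt n\le s_u\le C\delta,\qquad 1/I_u\le s_u^2,
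\end{equation}
where the last inequality follows from Cauchy--Schwarz. Let $S\subset\{1,\dots,2n-1\}$ be a set of fixed size $k$, which may depend on $n$. For positive numbers $t=(t_u)$, let
\[
\Sigma_S(t)=\operatorname{diag}(t_u:u\in S)+t_{2n}\,\iota_S\iota_S^\top .
\]

\subsection{The moment estimator}

The estimator $\widehat\bt_{in}$ of \cite{Sun} equates the flipped bi-degrees to their expectations. In our notation, $\hat\theta_{in,u}=\iota_u(\hat x_u-\hat x_{2n})$, where
\begin{equation}\label{eq-moment}
\sum_v\{\mu(\hat x_{uv})-y_{uv}\}=0,\qquad u=1,\dots,2n.
\end{equation}
The last equation follows from the others. This estimator does not use $M$, so one may take $M=\max(1,\|\bt^*\|_\infty)$ in the sufficient conditions below.

\begin{theorem}\label{thm-cons}
If $\epsilon_n^{-1}e^{2M}=o((n/\log n)^{1/2})$, then $\widehat\bt_{in}$ exists and is unique with probability tending to one, and
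\[
\|\widehat\bt_{in}-\bt^*\|_\infty=O_p\Big(\frac{(n\log n)^{1/2}}{\epsilon_nD_*}\Big)=O_p\Big(\frac{(\log n)^{1/2}e^{2M}}{n^{1/2}\epsilon_n}\Big)=o_p(1).
\]
\end{theorem}

The matrix $\Sigma_S(s^2)$ is the asymptotic covariance in Theorem 2 of \cite{Sun}, which their Remark 2 extends to arbitrary $S$. The next theorem gives its exact range of validity.

\begin{theorem}\label{thm-clt}
Assume that $\epsilon_n^{-1}e^{2M}=o((n/\log n)^{1/2})$.

(i) If $\epsilon_n^{-1}e^{4M}=o(n^{1/2})$, then $\Sigma_S(s^2)^{-1/2}(\widehat\bt_{in}-\bt^*)_S\to\mathcal N(0,\mathbf I_k)$ in distribution.

(ii) Otherwise, there is a sequence $\bt^*\in\Theta_n$ for which this convergence fails with $S=\{n+1\}$. If $\epsilon_n^{-1}e^{4M}/n^{1/2}\to\infty$, the standardized error of $\hat\beta_1$ along this sequence tends to infinity in probability.
\end{theorem}

\begin{remark}
In part (ii), $\hat\beta_1$ has a standard error of order $\tau/\sqrt n$. However, the senders that carry the information on $\beta_1$ have errors of order $\delta$, and they pass on a bias of $\delta^2/2$. A single first-order correction cannot be expected to suffice, because $\delta$ may tend to zero more slowly than any power of $\tau/\sqrt n$.
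\end{remark}

\subsection{A spectral estimator}

Let $\tilde x$ be any pilot value, let $\tilde\mu_{uv}=\mu(\tilde x_{uv})$, and let $\pi_u=e^{x_u-\tilde x_u}$. Since $\mu_{uv}/\mu_{vu}=e^{x_{uv}}$,
\begin{equation}\label{eq-rev}
\frac{\mu_{uv}}{\tilde\mu_{uv}}\,\pi_v=\frac{\mu_{vu}}{\tilde\mu_{vu}}\,\pi_u .
\end{equation}
Hence $\pi$ is exactly proportional to the ratio of the right and left leading eigenvectors of the matrix $(\mu_{uv}/\tilde\mu_{uv})$, whatever the error of the pilot. The pilot only has to make this matrix well conditioned, and it need not be uniformly consistent.

Let $\mu_M$ be the continuously differentiable function that equals $\mu$ on $[-2M,2M]$ and is affine on each side of this interval. Put $\omega_{uv}=w_{uv}/(w_{uv}+\tau^2)$. A tilde indicates that $x$ is replaced by $\tilde x$.

\begin{algo}\label{alg}
The input is $A'$, $\epsilon_n$, $M$ and $S$. If a step is undefined, the output is zero.
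\begin{enumerate}
\item \emph{Splitting.} Let $U_2=S\cup\{2n\}$ and $m=\lceil\delta n\rceil$. Among the nodes with no vertex in $U_2$, draw two disjoint sets of size $m$ uniformly at random, and let $N$ be the number of such nodes left. Let $U_0$ consist of the senders of the first set and the receivers of the second. Let $U_1$ consist of the $2N$ vertices of the nodes left.

\item \emph{Pilot on $U_0$.} Solve $\sum_{v\in U_0}\{\mu_M(x^0_{uv})-y_{uv}\}=0$, $u\in U_0$, for $x^0$.

\item \emph{Pilot on $U_1\cup U_2$.} For $u\in U_1\cup U_2$, let $\ave$ denote the average over the $m$ neighbors $v\in U_0$, and set
\[
(\varsigma_u,F_u)=\begin{cases}
\big(-1,\ \ave(y_{vu}e^{-x_v^0})/\ave(y_{uv})\big),&\ave(y_{uv})\ge1/2,\\
\big(+1,\ \ave(y_{uv}e^{x_v^0})/\ave(y_{vu})\big),&\text{otherwise}.
\end{cases}
\]
Choose the free additive constant in $x^0$ so that $F_{2n}=1$. Define $\tilde x_u$ by letting $e^{\varsigma_u\tilde x_u}$ be the point of $[e^{-M},e^M]$ nearest to $F_u$.

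\item \emph{Eigenvectors.} With $Z$ as in \eqref{eq-Z}, let $K(Z)$ be the matrix indexed by $U_1$ with entries $Z_{uv}/(N\tilde\mu_{uv})$ for $u\sim v$, and zero elsewhere. Let $r$ and $l$ be eigenvectors of $K(Z)$ and of its transpose (without conjugation) for the eigenvalue nearest to $1$.

\item \emph{Output.} For $u\in U_2$, set $\check x_u=\tilde x_u+\log|W_u^+/W_u^-|$, where
\[
W_u^+=\sum_{v\in U_1}\tilde\omega_{uv}\tilde\mu_{vu}y_{uv}r_v,\qquad W_u^-=\sum_{v\in U_1}\tilde\omega_{uv}\tilde\mu_{uv}y_{vu}l_v .
\]
Return $\widehat\bt_{sp}=(\iota_u(\check x_u-\check x_{2n}))_{u\in S}$ and $\tilde I_u=\sum_{v\in U_1}\tilde\omega_{uv}\tilde w_{uv}$ for $u\in U_2$.
\end{enumerate}
\end{algo}

The computation consists of one convex problem and one eigenvalue problem.

\begin{theorem}\label{thm-sp}
If $\epsilon_n^{-1}e^{2M}=o(n^{1/2})$, then
\[
\Sigma_S(1/I)^{-1/2}(\widehat\bt_{sp}-\bt^*_S)\to\mathcal N(0,\mathbf I_k)
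\]
in distribution. Moreover, $I_u\to\infty$ and $\tilde I_u/I_u\to1$ in probability for $u\in S\cup\{2n\}$.
\end{theorem}

\begin{remark}
Wald intervals and ellipsoids based on $\Sigma_S(1/\tilde I)$ therefore have the nominal asymptotic level. The covariance does not involve $M$, so any upper bound on $\|\bt^*\|_\infty$ that satisfies the condition gives the same limit law.
\end{remark}

\section{Comparison to lower bounds and earlier results}\label{sec-comp}

The conditions of Theorems \ref{thm-cons} and \ref{thm-sp} cannot be weakened by changing the estimator or the channels.

\begin{theorem}\label{thm-lower}
There is $c>0$ such that, for all large $n$, every $\epsilon_n$-weak edge-LDP mechanism and every estimator $\widehat\bt$ based on its output satisfy
\begin{align*}
\sup_{\bt\in\Theta_n}\P_{\bt}\big(\|\widehat\bt-\bt\|_\infty\ge c\min\{1,\delta\sqrt{\log n}\}\big)&\ge1/4,\\
\sup_{\bt\in\Theta_n}\P_{\bt}\big(|\hat\beta_1-\beta_1|\ge c\min\{1,\delta\}\big)&\ge1/4 .
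\end{align*}
\end{theorem}

The covariance in Theorem \ref{thm-sp} attains the Cram\'er--Rao bound for the flipped graph. Indeed, the Fisher information $\mathcal I$ of $A'$ about $x$ is the Laplacian with edge weights $\omega_{uv}w_{uv}\le1/4$ and diagonal entries $I_u\to\infty$. Let $q\neq0$ be supported on $S\cup\{2n\}$ with $\sum_uq_u=0$, and put $g_u=q_u/I_u$. Writing $+$ for the pseudoinverse, the Cauchy--Schwarz inequality gives
\[
q^\top\mathcal I^+q\ge\frac{(q^\top g)^2}{g^\top\mathcal Ig}=(1+o(1))\sum_u\frac{q_u^2}{I_u},
\]
and the last sum is the asymptotic variance of $q^\top\check x$.

By \eqref{eq-size}, this variance never exceeds that of the moment estimator, and the gain can be large. If a receiver $u$ has about $ne^{-2M}$ neighbors with $x_{uv}=0$, and $|x_{uv}|=2M$ for the others, then $s_u^2I_u\asymp e^{2M}$.

Table \ref{tab} collects the results. For fixed $\epsilon_n$, the smallest edge probability $e^{-2M}$ allowed in a central limit theorem falls from about $n^{-1/18}$ to any order above $n^{-1/2}$.

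\begin{table}[h]\centering\small
\caption{Conditions for inference over $\Theta_n$. The last column takes $\epsilon_n$ fixed and $M=t\log n$.}\label{tab}
\begin{tabular}{llll}
\toprule
property & result & condition & range\\
\midrule
uniform consistency of $\widehat\bt_{in}$ & \cite{Sun} & $e^{12M}=o(\epsilon_n\sqrt{n/\log n})$ & $t<1/24$\\
 & Theorem \ref{thm-cons} & $e^{2M}=o(\epsilon_n\sqrt{n/\log n})$ & $t<1/4$\\
normality of $\widehat\bt_{in}$ & \cite{Sun} & $e^{18M}=o(\epsilon_n\sqrt n/\log n)$ & $t<1/36$\\
 & Theorem \ref{thm-clt} & row 2 and $e^{4M}=o(\epsilon_n\sqrt n)$ & $t<1/8$\\
normality, efficiency of $\widehat\bt_{sp}$ & Theorem \ref{thm-sp} & $e^{2M}=o(\epsilon_n\sqrt n)$ & $t<1/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec-disc}

Over $\Theta_n$, efficient inference from the flipped graph is possible as soon as consistent estimation of each coordinate is possible. The moment estimator has the optimal worst-case rate, but its confidence intervals can fail well before its consistency does.

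Several questions remain. Our thresholds are sharp over $\Theta_n$ and for arbitrary coordinates. Particular parameter values or coordinates may allow weaker conditions; for example, the counterexample in Theorem \ref{thm-clt} concerns an in-parameter. Theorem \ref{thm-lower} does not cover mechanisms that process a whole neighbor list jointly, such as noisy degrees. Finally, the splitting in Algorithm \ref{alg} is designed for the asymptotic analysis, and we have not studied its finite-sample performance.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_u$ for the coordinate vectors, and $\osc(h)=\max_{u,v}|h_{uv}|$. A variable $X$ is $\sigma$-sub-Gaussian if $\E e^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$.

Both central limit theorems use the following observation. Suppose that estimates of $x_u$, $u\in S\cup\{2n\}$, have errors
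\begin{equation}\label{eq-form}
X_0+t_u^{1/2}Y_u,\qquad\text{with $X_0$ common to all $u$ and }Y\to\mathcal N(0,\mathbf I_{k+1}).
\end{equation}
Then the error in $\bt_S$ is $BY$ for a nonrandom matrix $B$ with $BB^\top=\Sigma_S(t)$. The matrix $\Sigma_S(t)^{-1/2}B$ has orthonormal rows. Passing to subsequences along which it converges shows that $\Sigma_S(t)^{-1/2}BY\to\mathcal N(0,\mathbf I_k)$.

\section{A bound on electrical flows}

Let $(Lh)_u=\sum_vw_{uv}h_{uv}$, and define
\[
g^{ab}=L^+(\mathbf e_a-\mathbf e_b),\qquad \Lambda=\max_{a,b}\sum_{u\sim v}w_{uv}|g^{ab}_{uv}|,\qquad H=\frac{D_*}{(n-1)w_*}\ge1 .
\]
\cite{Chen} used quantities like $\Lambda$ to control second-order terms in the Bradley--Terry model. The next lemma shows that $\Lambda$ is bounded when $D_*$ has its smallest possible order. This avoids any logarithmic loss.

\begin{lemma}\label{lem-flow}
If $D_*\ge4$, then $\Lambda\le C(1+\log H)$.
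\end{lemma}

\begin{proof}
Fix $g=g^{ab}$. Summing $Lg=\mathbf e_a-\mathbf e_b$ over $\{u:g_u>t\}$ and over $\{u:g_u\ge t\}$ gives
\begin{equation}\label{eq-cut}
\sum_{u:\,g_u\ge t}\ \sum_{v:\,g_v\le t}w_{uv}g_{uv}\le2\qquad\text{for every }t.
\end{equation}
Call a set $V$ of senders \emph{coherent} if there is a probability vector $\nu$ on the receivers with $\max_v\nu_v\le1/4$ and $w_{uv}\ge D_u\nu_v/8$ for all $u\in V$ and $v\sim u$. We claim that such a set satisfies $\sum_{u\in V}\sum_vw_{uv}|g_{uv}|\le C$.

Let $t$ be a median of $g$ under $\nu$, and take $u\in V$ with $g_u\ge t$. Only one receiver is not adjacent to $u$, so the neighbors with $g_v\le t$ have $\nu$-mass at least $1/4$. Hence
\[
J_u:=\sum_{v:\,g_v\le t}w_{uv}g_{uv}\ge \frac{D_u(g_u-t)}{32},\qquad \sum_vw_{uv}(g_{uv})_+\le J_u+D_u(g_u-t)\le33J_u .
\]
It follows that $\sum_vw_{uv}|g_{uv}|\le66J_u+|(Lg)_u|$. By \eqref{eq-cut}, the sum over these $u$ is bounded. The same argument applied to $-g$ handles $g_u<t$ and proves the claim.

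It remains to cover the senders by $C(1+\log H)$ coherent sets. The two sides play symmetric roles, and the weights are unchanged by $x\mapsto-x$. We may thus assume that $D_*$ is attained at a sender $u_0$ with $x_{u_0}\le0$. Let $B(t)=\sum_{v=n+1}^{2n}e^{-|t-x_v|}$. Since $e^{-|t|}/4\le\mu'(t)\le e^{-|t|}$, every sender satisfies $D_u\le B(x_u)\le4D_u+1\le5D_u$. In particular,
\[
ne^{x_{u_0}-M}\le B(x_{u_0})\le5Hne^{-2M}.
\]
Thus $e^{x_{u_0}+M}\le5H$ and $B(-M)\le e^{x_{u_0}+M}B(x_{u_0})\le25H^2ne^{-2M}$. The Cauchy--Schwarz inequality gives $B(-M)B(M)\ge n^2e^{-2M}$. Each term of $\phi(t)=e^{-t}B(t)$ is nonincreasing in $t$, and
\[
\phi(-M)/\phi(M)\le e^{4M}B(-M)^2/n^2\le625H^4 .
\]
Grouping the senders by the value of $\lfloor\log_2\phi(x_u)\rfloor$ therefore gives at most $C(1+\log H)$ groups.

In a given group, let $u'$ maximize $x_u$, and set $\nu_v=e^{-|x_{u'}-x_v|}/B(x_{u'})\le1/4$. For $u$ in the group, termwise monotonicity and $\phi(x_u)\le2\phi(x_{u'})$ give $e^{-|x_{uv}|}/B(x_u)\ge\nu_v/2$. Hence $w_{uv}\ge D_u\nu_v/8$, and the group is coherent.
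\end{proof}

\section{Proofs of Theorems \ref{thm-cons} and \ref{thm-clt}}

In this section $\delta\sqrt{\log n}\to0$, so $D_*\to\infty$. Let $s=\max_us_u$. By \eqref{eq-size}, $s\le C\delta/H$, and Lemma \ref{lem-flow} yields
\begin{equation}\label{eq-Ls}
\Lambda s\le C\delta .
\end{equation}
Let $\xi_u=\sum_v\xi_{uv}$, $\xi=(\xi_u)$ and $\ell=L^+\xi$. (The symbol $\xi_{uv}$ keeps its meaning from Section \ref{sec-post}.) For nonrandom $g$, Hoeffding's lemma shows that $g^\top\xi=\sum_{u\sim v}g_{uv}\xi_{uv}$ is $C\tau\sqrt n\|g\|$-sub-Gaussian.

Let $P_u$ be the probability vector with entries $w_{uv}/D_u$ for $v\sim u$. Then $L(\mathbf e_u/D_u)=\mathbf e_u-P_u$ and $\|P_u\|\le D_u^{-1/2}\le s_u$. The Laplacian of our bipartite graph with unit weights has eigenvalues $0$, $n-2$, $n$ and $2n-2$. Hence $\|L^+\|\le1/\{(n-2)w_*\}$. It follows that
\begin{equation}\label{eq-lin}
\ell_{ab}=\frac{\xi_a}{D_a}-\frac{\xi_b}{D_b}+\xi^\top L^+(P_a-P_b),
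\end{equation}
where the last term is $C\delta(s_a+s_b)$-sub-Gaussian. In particular, $\ell_{ab}$ is $Cs$-sub-Gaussian. For a large constant $C_1$, the event $\Omega=\{\osc(\ell)\le C_1s\sqrt{\log n}\}$ has probability at least $1-1/n$.

\begin{proof}[Proof of Theorem \ref{thm-cons}]
For $|h_{uv}|\le1$, Taylor's formula and $|\mu'''|\le\mu'$ give
\begin{equation}\label{eq-R}
R_{uv}:=\frac{\mu(x_{uv}+h_{uv})-\mu_{uv}}{w_{uv}}-h_{uv}=\Big(\frac12-\mu_{uv}\Big)h_{uv}^2+O(|h_{uv}|^3),
\end{equation}
and $R_{vu}=-R_{uv}$. Put $\mathcal R(h)_u=\sum_vw_{uv}R_{uv}$. With $\hat x=x+h$, the system \eqref{eq-moment} reads $Lh+\mathcal R(h)=\xi$. The entries of $\xi$ and of $\mathcal R(h)$ sum to zero. Thus every fixed point of $T(h)=\ell-L^+\mathcal R(h)$ is a solution. For $\osc(h)\le1$,
\begin{equation}\label{eq-T}
|(T(h)-\ell)_{ab}|=\Big|\sum_{u\sim v}w_{uv}g^{ab}_{uv}R_{uv}\Big|\le C\sum_{u\sim v}w_{uv}|g_{uv}^{ab}|\,h_{uv}^2\le C\Lambda\osc(h)^2 .
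\end{equation}
By \eqref{eq-Ls}, $\Lambda s\sqrt{\log n}\to0$. On $\Omega$ and for large $n$, $T$ therefore maps the compact convex set $\{h:\one^\top h=0,\ \osc(h)\le2C_1s\sqrt{\log n}\}$ into itself. Brouwer's theorem gives a solution in this set, and \eqref{eq-size} gives the stated rates.

The system \eqref{eq-moment} is the stationarity condition of $\sum_{u\sim v}\{\log(1+e^{\hat x_{uv}})-y_{uv}\hat x_{uv}\}$. This function is strictly convex once $\hat x_{2n}$ is fixed, which proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-clt}]
On $\Omega$, let $h$ be the solution just found and let $\chi=h-\ell$. Write $\|X\|_{(j)}=\{\E(|X|^j1_\Omega)\}^{1/j}$. By \eqref{eq-T} and Minkowski's inequality,
\[
\|\chi_{ab}\|_{(2)}\le C\Lambda s\sqrt{\log n}\,\max_{u,v}\|h_{uv}\|_{(2)}=o(1)\max_{u,v}\|h_{uv}\|_{(2)} .
\]
Combining this with $\|\ell_{ab}\|_{(2)}\le Cs$, and then using \eqref{eq-T} again, we get, uniformly in $a$ and $b$,
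\begin{equation}\label{eq-mom}
\|h_{ab}\|_{(2)}\le Cs,\qquad\|\chi_{ab}\|_{(2)}=o(\delta),\qquad\|\chi_{ab}\|_{(1)}\le C\Lambda s^2\le C\delta^2 .
\end{equation}

(i) The assumption says that $\delta^2=o(\tau/\sqrt n)$. Let $b$ minimize $s_b$ over $S\cup\{2n\}$. By \eqref{eq-size}, \eqref{eq-lin} and \eqref{eq-mom},
\[
h_a=(h_b-\xi_b/D_b)+\xi_a/D_a+o_p(s_a),\qquad a\in S\cup\{2n\}.
\]
Each $\xi_a$ has variance $D_a^2s_a^2$. It is a sum of $n-1$ independent terms that are bounded by $C\tau$ and have variance at least $\tau^2$. Two such sums share at most one term. Lindeberg's theorem now gives \eqref{eq-form} with $t_a=s_a^2$.

(ii) Pass to a subsequence on which $\delta e^{2M}=\tau e^{4M}/\sqrt n\ge c$. Then $M\to\infty$, while $e^{2M}=o(\sqrt n)$. Let $V_0=\{i:i\le n/2\}$, let $V_1$ be the other senders, and let $V_2=\{n+2,\dots,2n-1\}$. Take
\[
\alpha_i^*=0\ \ (i\in V_0),\qquad\alpha_i^*=-M\ \ (i\in V_1),\qquad\beta_1^*=M,\qquad\beta_j^*=-M\ \ (1<j<n),
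\]
and put $a=n+1$ and $b=2n$. Direct calculation gives the following.
\begin{itemize}
\item We have $s_a\asymp s_b\asymp\tau/\sqrt n$. For $u\in V_1$, $D_u=(1+o(1))ne^{-2M}$ and $s_u=(1+o(1))\delta$. For all other vertices, $D_u\ge cne^{-M}$ and $s_u=o(\delta)$.
\item Up to $o(1)$ in total variation, $P_a$ is uniform on $V_1$, $P_b$ is uniform on $V_0$, and $P_u$ is uniform on $V_2$ for every sender $u$.
\end{itemize}
Write $X\simeq Y$ if $\|X-Y\|_{(1)}=o(\delta^2)$ uniformly in the indices. By \eqref{eq-mom}, $\|R_{uv}\|_{(1)}\le C\delta^2$, and the cubic term in \eqref{eq-R} is $\simeq0$. Let $v\in V_2$. By \eqref{eq-lin} and \eqref{eq-mom}, $\|h_{uv}-\xi_u/D_u\|_{(2)}=o(\delta)$ for every sender $u$. Hence $R_{uv}\simeq\xi_u^2/(2D_u^2)$ for $u\in V_1$, and $R_{uv}\simeq0$ for $u\in V_0$. Also $R_{au}\simeq0$ for $u\in V_1$ and $R_{bu}\simeq0$ for $u\in V_0$, because these pairs have edge probability $1/2$.

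The equation $L\chi=-\mathcal R(h)$ says that $\sum_vP_u(v)(\chi_{uv}+R_{uv})=0$ for every $u$. Every $\chi_{uv}$ and $R_{uv}$ is $O(\delta^2)$ in $\|\cdot\|_{(1)}$, so we may replace each $P_u$ by its uniform approximation. With $\bar\chi_j$ the average of $\chi$ over $V_j$, this gives
\[
\chi_a\simeq\bar\chi_1,\qquad\chi_b\simeq\bar\chi_0\simeq\bar\chi_2,\qquad\bar\chi_1-\bar\chi_2\simeq-\frac1{2|V_1|}\sum_{u\in V_1}\frac{\xi_u^2}{D_u^2}.
\]
The $\xi_u/D_u$ with $u\in V_1$ are independent, with variance $(1+o(1))\delta^2$ and fourth moment $O(\delta^4)$. Therefore
\[
\hat\beta_1-\beta_1^*=-h_{ab}=-\ell_{ab}+\{1/2+o_p(1)\}\delta^2 .
\]
As in part (i), $\ell_{ab}/(s_a^2+s_b^2)^{1/2}\to\mathcal N(0,1)$. Since $\delta^2/(s_a^2+s_b^2)^{1/2}\asymp\tau e^{4M}/\sqrt n$, both assertions follow.
\end{proof}

\section{Proof of Theorem \ref{thm-sp}}

Now assume only that $\delta\to0$. Then $N/n\to1$, and $I_u\ge c\delta^{-2}\to\infty$ by \eqref{eq-size}. For $u\in U_2$, the expected contribution to $I_u$ of the neighbors outside $U_1$ is at most $C(k+1)+CmI_u/n=o(I_u)$. By Markov's inequality, it is enough to treat a fixed sequence of splits for which
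\begin{equation}\label{eq-split}
\sum_{v\in U_1}\omega_{uv}w_{uv}=(1+o(1))I_u,\qquad u\in U_2 .
\end{equation}
Steps 2, 3, 4 and 5 of Algorithm \ref{alg} read disjoint sets of entries of $A'$, and these sets are independent.

\subsection{The pilot}

Put $\kappa_u=e^{|\tilde x_u-x_u|}$.

\begin{lemma}\label{lem-pilot}
The pilot is defined with probability tending to one. For every fixed $j\geq1$ and all nonrandom weights $t_u\ge0$ on $U_1\cup U_2$, we have $\sum_ut_u(\kappa_u^j-1)=o_p(\sum_ut_u)$.
\end{lemma}

\begin{proof}
Since $\mu_M'\ge w_*$, Step 2 minimizes a function that is strongly convex modulo constants. So $x^0$ exists and is unique up to a constant. Write $x^0=x+c_0\one+h$ on $U_0$, with $\one^\top h=0$. By the mean value theorem, $L_0h=\xi^0$. Here $\xi^0_u=\sum_{v\in U_0}\xi_{uv}$, and $L_0$ is a random Laplacian on the complete bipartite graph $U_0$ with weights at least $w_*$.

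We first bound $L_0^+$; see \cite{Hillar} for related bounds for undirected graphs. Suppose that $\|L_0g\|_\infty\le1$. The equation at a maximizer of $g$ shows that more than half of its $m$ neighbors have $g_v\ge t':=\max g-2/(mw_*)$. Likewise, more than half of the neighbors of a minimizer have $g_v\le t'':=\min g+2/(mw_*)$. If $t'>t''$, these two sets lie on opposite sides. Summing $L_0g$ over $\{g\ge t'\}$ then gives $(m^2/4)w_*(t'-t'')\le2m$. In all cases, $\osc(g)\le12/(mw_*)$. Hence the absolute row sums of the symmetric matrix $L_0^+$ are at most $24/(mw_*)$.

Let $\Phi(t)=e^{2|t|}-1$, which is convex and vanishes at zero. Applying Jensen's inequality to each row of $h=L_0^+\xi^0$ and summing gives
\[
\Delta:=\frac1m\sum_{u\in U_0}\Phi(h_u)\le\frac1m\sum_{u\in U_0}\Phi\Big(\frac{24\,\xi_u^0}{mw_*}\Big).
\]
Since $\tau e^{2M}/\sqrt m\le\sqrt\delta$, each $\xi^0_u/(mw_*)$ is $C\sqrt\delta$-sub-Gaussian. Thus $\E\Delta\le C\sqrt\delta$.

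For $u\in U_1\cup U_2$, let
\[
\eta_u=e^{2M}|\ave(\xi_{uv})|+e^M\sum_{\pm}\big|\ave(\xi_{uv}e^{\pm(x_v+h_v)})\big| .
\]
The $\xi_{uv}$ here are independent of $h$. Hoeffding's lemma therefore gives $\E(\eta_u^j1_{\{\Delta\le1\}})\le C_j\delta^{j/2}$. If $\varsigma_u=-1$, the identity $\mu_{vu}e^{-x_v}=\mu_{uv}e^{-x_u}$ yields
\[
\ave(y_{uv})\,(e^{c_0}F_u-e^{-x_u})=e^{-x_u}\ave\{\mu_{uv}(e^{-h_v}-1)-\xi_{uv}\}-\ave(\xi_{uv}e^{-x_v-h_v}).
\]
The case $\varsigma_u=1$ is symmetric. The denominator of $F_u$ is at least $1/2$, so in both cases
\begin{equation}\label{eq-F}
|e^{-\varsigma_uc_0}F_u-e^{\varsigma_ux_u}|\le2\Delta e^{\varsigma_ux_u}+2e^{-M}\eta_u .
\end{equation}
Take $u=2n$, for which $x_u=0$. It follows that the normalization $F_{2n}=1$ is possible with probability tending to one, and that it gives $c_0=O_p(\sqrt\delta)$.

Let $\Omega_0$ be the event that the normalization is possible and $\Delta+|c_0|\le\delta^{1/4}$. Then $\P(\Omega_0)\to1$. Projection onto $[e^{-M},e^M]$ does not increase the distance to $e^{\varsigma_ux_u}$. On $\Omega_0$, \eqref{eq-F} thus implies
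\[
|e^{\varsigma_u\tilde x_u}-e^{\varsigma_ux_u}|\le C\delta^{1/4}e^{\varsigma_ux_u}+Ce^{-M}\eta_u .
\]
Both numbers on the left are at least $e^{-M}$. Dividing by the smaller one and rearranging gives $\kappa_u\le1+C\delta^{1/4}+C\eta_u$. Hence $\max_u\E\{(\kappa_u^j-1)1_{\Omega_0}\}\to0$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The eigenvectors}

Let $K(A)$ and $\bar K$ be the matrices obtained from $K(Z)$ by replacing $Z_{i,n+j}$ with $a_{i,j}$ and with $\mu_{i,n+j}$, respectively, keeping the rule $Z_{vu}=1-Z_{uv}$. Let $K_0$ have entry $1/N$ for every pair of vertices of $U_1$ on opposite sides, and zero elsewhere. It is symmetric with eigenvalues $1$, $0$ and $-1$. The eigenvalue $1$ is simple, with eigenvector $\one$.

Let $\mathcal B$ be the set of complex matrices $K$ with $\|K-K_0\|\le1/4$. For $K\in\mathcal B$ and $|z-1|=1/2$, we have $\|(z-K)^{-1}\|\le4$. The spectral projection
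\[
\mathcal P(K)=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(z-K)^{-1}\,dz
\]
has rank one on $\mathcal B$, by continuity. By the resolvent identity, it satisfies
\begin{equation}\label{eq-lip}
\|\mathcal P(K)\|\le2,\qquad\|\mathcal P(K)-\mathcal P(K')\|\le8\|K-K'\|.
\end{equation}
Since $\log\mu$ is $1$-Lipschitz,
\begin{equation}\label{eq-entry}
|N\bar K_{uv}-1|\le\kappa_u\kappa_v-1\qquad(u\sim v).
\end{equation}
In each row, $K_0$ has one further nonzero entry. By Lemma \ref{lem-pilot}, the Frobenius norm of $\bar K-K_0$ is therefore $o_p(1)$.

We use the following form of Theorem 4.4.5 of \cite{Vershynin}. If an $N\times N$ matrix $X$ has independent centered entries bounded in modulus by $B$, then $\P\{\|X\|>CB(\sqrt N+t)\}\le2e^{-t^2}$ for $t>0$. Integrating gives $\E\|X\|^N\le(CB\sqrt N)^N$, and this extends to complex entries by taking real and imaginary parts.

Let $\mathcal F$ be generated by the $y_{uv}$ with $\{u,v\}\not\subset U_1$. Put $E_0=K(A)-\bar K$ and $E_1=K(Z)-K(A)$. Since $\tilde\mu_{uv}\ge e^{-2M}/2$, their entries are bounded by $C\tau e^{2M}/N\le C\delta/\sqrt N$. Applying the quoted bound to each off-diagonal block gives
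\begin{equation}\label{eq-op}
\E(\|E_0\|^N\mid\mathcal F)\le(C\delta)^N,\qquad\E(\|E_1\|^N\mid\mathcal F,A)\le(C\delta)^N .
\end{equation}
Thus $\|K(Z)-K_0\|=o_p(1)$. Rescaling $r$ and $l$ does not change $\widehat\bt_{sp}$. With probability tending to one, we may therefore take $r=\mathcal P(K(Z))\one$ and $l=\mathcal P(K(Z))^\top\one$. Define $\bar r$ and $\bar l$ in the same way from $\bar K$, and write $\|q\|_\kappa^2=\sum_{v\in U_1}\kappa_v|q_v|^2$.

\begin{lemma}\label{lem-eig}
(a) With probability tending to one, there is $\gamma\ne0$ such that $\bar r_v=\gamma\pi_v\bar l_v$ for all $v\in U_1$, and
\[
|\bar r_v-1|+|\bar l_v-1|\le C(\kappa_v-1)+o_p(1),
\]
where the last term does not depend on $v$.

(b) For every $\mathcal F$-measurable $q\in\R^{U_1}$, $|q^\top(r-\bar r)|+|q^\top(l-\bar l)|=O_p(\delta\|q\|_\kappa)$.
\end{lemma}

\begin{proof}
(a) With $\Pi=\operatorname{diag}(\pi_v)$, identity \eqref{eq-rev} says that $\bar K\Pi=\Pi\bar K^\top$. Hence $\bar r$ and $\Pi\bar l$ are eigenvectors of $\bar K$ for the same simple eigenvalue $\bar\lambda$, and they are proportional.

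By \eqref{eq-lip}, $\|\bar r-\one\|=o_p(\sqrt N)$. It follows that $\bar\lambda=1+o_p(1)$, and that $(K_0\bar r)_v=1+o_p(1)$ uniformly in $v$. By \eqref{eq-entry} and Lemma \ref{lem-pilot}, row $v$ of $\bar K-K_0$ has norm at most $N^{-1/2}\{\kappa_v-1+o_p(1)\kappa_v\}$. The bound for $\bar r_v$ now follows from $\bar\lambda\bar r=K_0\bar r+(\bar K-K_0)\bar r$. The proof for $\bar l$ is the same.

(b) We treat $r$; for $l$, transpose all matrices. Condition on $\mathcal F$ and assume that $\|\bar K-K_0\|\le1/16$ and $\sum_{v\in U_1}\kappa_v^3\le3N$. This event has probability tending to one. We bound the effects of $E_0$ and $E_1$ in turn.

\emph{Sampling noise.} Let $\bar G=(z-\bar K)^{-1}$, $G=(z-K(A))^{-1}$, $b=\bar G^\top q$ and $b'=\bar G\one$. If $\|E_0\|\le1/16$, then
\begin{equation}\label{eq-res}
q^\top(G-\bar G)\one=b^\top E_0b'+b^\top E_0GE_0b',\qquad\|G\|\le4 .
\end{equation}
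We have $zb=q+\bar K^\top b$, and \eqref{eq-entry} gives $|(\bar K^\top b)_v|\le C\kappa_v\|q\|/\sqrt N$. Hence $\|b\|_\kappa\le C\|q\|_\kappa$. In the same way, $\|b'\|_\kappa\le C\sqrt N$. The $(u,v)$ entry of $E_0$ is centered, with variance
\[
\frac{w_{uv}}{N^2\tilde\mu_{uv}^2}\le\frac{\mu_{uv}}{N^2\tilde\mu_{uv}^2}\le\frac{2e^{2M}\kappa_u\kappa_v}{N^2}.
\]
The entries within each off-diagonal block are independent. Therefore
\[
\E|b^\top E_0b'|^2+\E\|E_0^\top b\|^2\le Ce^{2M}N^{-1}\|q\|_\kappa^2,\qquad\E\|E_0b'\|^2\le Ce^{2M}.
\]
By Cauchy--Schwarz, the expected modulus of \eqref{eq-res} on $\{\|E_0\|\le1/16\}$ is at most $Ce^{2M}N^{-1/2}\|q\|_\kappa\le C\delta\|q\|_\kappa$. Integrating over $z$ gives
\begin{equation}\label{eq-samp}
q^\top\{\mathcal P(K(A))-\mathcal P(\bar K)\}\one=O_p(\delta\|q\|_\kappa).
\end{equation}

\emph{Privacy noise.} Condition also on $A$, with $\|E_0\|\le1/16$. Extend $\mathcal P$ to all matrices by composing it with the nearest-point projection onto the convex set $\mathcal B$ in the Frobenius norm. This projection is $1$-Lipschitz. Let $Q=q^\top\mathcal P(K(Z))\one$, which equals $q^\top r$ with probability tending to one. By \eqref{eq-lip}, $Q$ is a Lipschitz function of the vector of angles $(\varphi_{uv})$, with Euclidean constant at most
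\[
8\|q\|\sqrt{2N}\cdot C\tau e^{2M}/N\le C\delta\|q\|.
\]
The angles are independent, with densities within a factor $e^{\epsilon_0/2}$ of the uniform density. By Wirtinger's inequality, each satisfies $\Var f(\varphi)\le e^{\epsilon_0}\E|f'(\varphi)|^2$ for periodic Lipschitz $f$. Tensorization of the variance gives
\begin{equation}\label{eq-var}
\E|Q-\E Q|^2\le C\delta^2\|q\|^2 .
\end{equation}
To find $\E Q$, let $\mathcal P_j=(2\pi\mathrm i)^{-1}\oint G(E_1G)^j\,dz$. Then $\mathcal P_0=\mathcal P(K(A))$ and $\|\mathcal P_j\|\le2(4\|E_1\|)^j$. For $j\ge1$, the entries of $\mathcal P_j$ are polynomials in the $Z_{i,n+j'}$ that vanish at the true edge values. By Lemma \ref{lem-circle}, $\E\mathcal P_j=0$. Moreover,
\[
\Big\|\mathcal P(K(Z))-\sum_{j=0}^{N-1}\mathcal P_j\Big\|\le6(8\|E_1\|)^N .
\]
Indeed, if $\|E_1\|\le1/8$, then $K(Z)\in\mathcal B$ and the difference is the tail of the Neumann series. Otherwise, the left side is at most $2+2\sum_{j<N}2^{-j}(8\|E_1\|)^j$, and $8\|E_1\|>1$. By \eqref{eq-op},
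\[
|\E Q-q^\top\mathcal P(K(A))\one|\le6\sqrt{2N}(C\delta)^N\|q\|=o(\delta)\|q\|.
\]
Together with \eqref{eq-samp} and \eqref{eq-var}, this proves (b).
\end{proof}

\subsection{Completion of the proof}

Fix $u\in U_2$, and let all sums run over its neighbors in $U_1$. The logarithms of $\mu_{uv}$, $w_{uv}$ and $\omega_{uv}$ are $1$-Lipschitz functions of $x_{uv}$. Replacing $x$ by $\tilde x$ thus changes each of these quantities by a factor of at most $\kappa_u\kappa_v$. By Lemma \ref{lem-pilot}, $\kappa_u=1+o_p(1)$. The same lemma and \eqref{eq-split} give $\tilde I_u/I_u\to1$. We shall also use the identity
\begin{equation}\label{eq-om}
\omega_{uv}^2\Var(\xi_{uv})=\omega_{uv}w_{uv}.
\end{equation}

The coefficients $q_v=\tilde\omega_{uv}\tilde\mu_{vu}y_{uv}$ of $r$ in $W_u^+$ are $\mathcal F$-measurable. Since $\tau^2\omega_{uv}^2\le\omega_{uv}w_{uv}$,
\[
\|q\|_\kappa^2\le C\kappa_u^2\sum_v\kappa_v^3\,\omega_{uv}w_{uv}=O_p(I_u).
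\]
By Lemma \ref{lem-eig}(b), replacing $r$ by $\bar r$ changes $W_u^+$ by $O_p(\delta I_u^{1/2})$. The same holds for $l$ and $W_u^-$.

Next write
\[
\tilde\omega_{uv}\tilde\mu_{vu}\bar r_v=\omega_{uv}\mu_{vu}(1+\vartheta_v^+),\qquad\tilde\omega_{uv}\tilde\mu_{uv}\bar l_v=\omega_{uv}\mu_{uv}(1+\vartheta_v^-).
\]
By Lemma \ref{lem-eig}(a), $|\vartheta_v^\pm|\le C(\kappa_v^3-1)+o_p(1)$ for all $v$, with probability tending to one. Lemma \ref{lem-pilot} then gives $\sum_v\omega_{uv}w_{uv}|\vartheta_v^\pm|^2=o_p(I_u)$. The $\vartheta_v^\pm$ are functions of the pilot, so they are independent of the $\xi_{uv}$ with $v\in U_1$. By \eqref{eq-om} and Chebyshev's inequality conditional on the pilot,
\begin{align*}
W_u^+&=\bar W_u^++\sum_v\omega_{uv}\mu_{vu}\xi_{uv}+o_p(I_u^{1/2}),&\bar W_u^+&=\sum_v\tilde\omega_{uv}\tilde\mu_{vu}\mu_{uv}\bar r_v,\\
W_u^-&=\bar W_u^--\sum_v\omega_{uv}\mu_{uv}\xi_{uv}+o_p(I_u^{1/2}),&\bar W_u^-&=\sum_v\tilde\omega_{uv}\tilde\mu_{uv}\mu_{vu}\bar l_v .
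\end{align*}
Both noise sums are $O_p(I_u^{1/2})$, and $\bar W_u^\pm=(1+o_p(1))I_u$ by \eqref{eq-split}. By \eqref{eq-rev} and Lemma \ref{lem-eig}(a), the relation $\bar W_u^+=\gamma\pi_u\bar W_u^-$ holds exactly. Taking logarithms and using $\mu_{uv}+\mu_{vu}=1$, we obtain
\[
\check x_u-x_u=\log|\gamma|+\frac1{I_u}\sum_{v\in U_1}\omega_{uv}\xi_{uv}+o_p(I_u^{-1/2}).
\]
The sums for different $u\in U_2$ are independent. Their terms are bounded by $C\tau\omega_{uv}\le C$, and their variances are $(1+o(1))I_u\to\infty$. Lindeberg's theorem gives \eqref{eq-form} with $t_u=1/I_u$. This proves Theorem \ref{thm-sp}.\qed

\section{Proof of Theorem \ref{thm-lower}}

We use the divergence contraction argument of \cite{Duchi}. Let $\bt^0$ have all $2n-1$ coordinates equal to $-M$. For $1\le j\le n-1$ and $0<t\le1$, obtain $\bt^j\in\Theta_n$ by adding $t$ to $\beta_j$. This affects $n-1$ dyads. In each, it changes the success probability of one bit by some $d\le Cte^{-2M}$.

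Fix such a dyad and the earlier outputs. Let $q_0$ and $q_1$ be the output densities given the value of the affected bit, with the other bit averaged out. By Definition \ref{def-ldp}, $|q_1-q_0|\le(e^{\epsilon_n}-1)\min(q_0,q_1)$. The output densities under $\bt^j$ and $\bt^0$ are mixtures of $q_0$ and $q_1$ whose weights differ by $d$. Their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is at most $(e^{\epsilon_n}-1)^2d^2$. By the chain rule, the laws $Q_j$ and $Q_0$ of the whole output satisfy
\[
\mathrm{KL}(Q_j\,\|\,Q_0)\le Cn\epsilon_n^2t^2e^{-4M}\le Ct^2/\delta^2 .
\]

First take $t=c\min\{1,\delta\sqrt{\log n}\}$ with $c$ small. By Fano's inequality, every test among $\bt^1,\dots,\bt^{n-1}$ has maximal error probability at least
\[
1-\frac{Ct^2/\delta^2+\log2}{\log(n-1)}\ge\frac14 .
\]
These points are $t$ apart in $\ell_\infty$, which proves the first bound.

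Next take $t=c\min\{1,\delta\}$ with $c$ so small that $\mathrm{KL}(Q_1\|Q_0)\le1/2$. By Pinsker's inequality, the total variation distance between $Q_1$ and $Q_0$ is at most $1/2$. Hence $|\hat\beta_1-\beta_1|\ge t/2$ with probability at least $1/4$ under $\bt^0$ or under $\bt^1$.\qed

\end{document}
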